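# Sharp Palette Bounds for Language Identification with Machine-Independent Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charikar, Kleinberg and Pabbaraju showed that every countable collection of languages over $k$ letters becomes identifiable in the limit when each prefix of each example carries one of $k+1$ colors. Their colors separate every language from all of its supersets, so the learner can simply output the first consistent candidate. Later work reached two colors for infinite languages with error-free traces. We improve on these results in two ways. First, we determine the palette needed for the full original guarantee, to within one color for large $k$. It is unbounded, but at most of inverse-Ackermann order, and four colors suffice for all $k\le 10^{100}$. Second, we give an explicit two-color rule that permits identification of every countable collection, finite languages included, even when an adversary rewrites a quarter of every trace. With $q$ colors the tolerated fraction is $(q-1)/(2q)$, and no Borel rule tolerates more.

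## 1 Introduction

In Gold's model of *identification in the limit* (Gold, 1967), an adversary picks a target $K$ from a known list of languages $L_1,L_2,\dots$ and enumerates its strings. The learner names a language after each string, and succeeds if it names $K$ from some point on. This is impossible even for the regular languages, because positive examples never contradict a guess that is too large.

**Color traces.** Charikar, Kleinberg and Pabbaraju (2026a) removed this obstacle by annotating the examples. Let $\Sigma$ be an alphabet of size $k$, and assume throughout that languages are non-empty. Each language $L$ receives a function $c_L$ from $\Sigma^*$ to a finite palette. An example $x\in K$ then arrives with
$$\mathrm{trace}_K(x)=\big(c_K(\varepsilon),c_K(x_{\le1}),\dots,c_K(x)\big).$$
We call an assignment $L\mapsto c_L$ to all languages a *scheme*, so a scheme does not depend on the collection. Their main theorem gives a scheme with $k+1$ colors that makes every countable collection identifiable. That scheme satisfies the *distinguishable coloring condition*:
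$$L\subsetneq L'\quad\Longrightarrow\quad \mathrm{trace}_L(x)\ne\mathrm{trace}_{L'}(x)\ \text{ for some }x\in L.\tag{D}$$

They show that (D) requires three colors when $k=2$, and pose any larger lower bound as an open problem. To withstand $\ell$ errors per trace, they enlarge the palette to $\max(8\ell+4,\,8k^{2\ell+1})$. Two colors are now known to suffice for infinite languages and error-free traces (Charikar et al., 2026b; Mehrotra et al., 2026). These later results do not give (D) for all languages, and they do not address errors.

**The present work: Matching bounds on the palette.** We find the palette size for both guarantees. For (D), the answer is governed by how long a sequence of words can be if none is a subsequence of a later one. For corrupted traces, the answer for Borel schemes depends only on the error rate, and not on $k$ or $\ell$.

### 1.1 Main Results

Write $[q]=\{1,\dots,q\}$, and write $u\preceq v$ if $u$ is a subsequence of $v$, not necessarily contiguous. A sequence of words is *bad* if no word in it is a subsequence of a later one. Let $H(q)$ be the largest $m$ for which there is a bad sequence $u_2,u_3,\dots,u_m$ over $[q]$ with $|u_i|=i$, and set
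$$h(k)=\min\{q:H(q)\ge k\}.$$
As Section 2 explains, $h(k)$ tends to infinity and exceeds the inverse Ackermann function by at most one.

Let $\chi(k)$ be the smallest palette of a scheme satisfying (D) over $k$ letters. The known bounds were $3\le\chi(k)\le k+1$ for $k\ge2$.

**Theorem 1 (Sharp Coloring Lemma).** *There is an absolute constant $q_0$ such that the following hold.*

*(a) If $q\ge22$ and $k\le H(q)$, then $\chi(k)\le q$.*

*(b) If $q\ge q_0$ and $k\ge H(q)$, then $\chi(k)\ge q$. One finite collection of finite languages already requires $q$ colors.*

*Hence $\chi(H(q))=q$ for all large $q$, and $\chi(k)\in\{h(k)-1,\,h(k)\}$ for all large $k$.*

The *first-consistent learner* outputs the least index whose language contains all examples seen and agrees with their traces. Our next theorem replaces $k+1$ in the main theorem of Charikar et al. (2026a). It keeps this learner, and its colorings of regular languages are still finite-state. Here $\mathrm{Ack}$ is the Ackermann function, and $\mathrm{Ack}(5,4)$ is far larger than $10^{100}$.

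**Theorem 2 (Identification with Inverse-Ackermann Many Colors).** *There is a scheme with $\max(22,h(k))$ colors under which the first-consistent learner identifies every countable collection in the limit. Four colors suffice if $k\le\mathrm{Ack}(5,4)$. If $L$ is regular, then $c_L$ is given by an initial color and a coloring of the transitions of any DFA for $L$. For large $k$, no scheme with fewer than $h(k)-1$ colors makes this learner succeed on every collection.*

A learner that waits for sufficient evidence needs only two colors, even with many errors. Traces are *$(\rho,\ell)$-corrupted* if, in each trace of length $n$, the adversary may replace up to $\rho n+\ell$ entries by other colors of the palette. The learner knows $\rho$ and the integer $\ell\ge0$. A scheme is *Borel* if each set $\{L:c_L(x)=a\}$ is Borel in the product space $2^{\Sigma^*}$. This is the notion of constructiveness used by Charikar et al. (2026b).

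**Theorem 3 (Two Colors Tolerate a Quarter of Errors).** *For every $k\ge1$ and $q\ge2$, there is an explicit Borel scheme with $q$ colors such that, for every $\ell$, every countable collection is identifiable in the limit from $\big(\frac{q-1}{2q},\ell\big)$-corrupted traces. If the target is infinite, the learner is correct as soon as it has seen one sufficiently long example. The required length does not depend on the enumeration or the errors.*

**Theorem 4 (The Error Rate Is Optimal).** *Let $k\ge1$, $q\ge2$ and $\rho>\frac{q-1}{2q}$. For every Borel scheme with $q$ colors, some countable collection of infinite languages is not identifiable in the limit from $(\rho,0)$-corrupted traces.*

A single color carries no information. So for $0\le\rho<1/2$ and any $k$ and $\ell$, the smallest palette of a Borel scheme that works for all countable collections is exactly
$$\max\Big(2,\ \Big\lceil \tfrac1{1-2\rho}\Big\rceil\Big).$$

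### 1.2 Related Work

Identification from the traces of a machine, including corrupted traces, was studied by Peng, Saberi and Velegkas (2026). Two papers that follow Charikar et al. (2026a) are closest to ours.

Charikar et al. (2026b) place a single color on each example. Using transfinite recursion, they obtain a two-color scheme satisfying (D) on infinite languages. A third color gives identification, though not (D), when finite languages are present. They also prove that no Borel scheme of this kind works with finitely many colors. Our proof of Theorem 4 adapts their use of the Galvin–Prikry theorem and their interleaved construction of sublanguages. We combine these with Plotkin's bound, which lets us treat whole traces.

Mehrotra, Saberi, Velegkas and Yi (2026) give a two-color trace scheme for infinite languages, exploiting the fact that a long example carries many colors. Their learner is correct after a target-dependent number of distinct examples. The two-color bound for error-free traces is therefore not new. Theorem 3 contains this guarantee, since enough distinct examples must include a long one. It adds identification of finite languages and tolerance of the optimal error rate.

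We know of no earlier improvement to $3\le\chi(k)\le k+1$. Our upper bound starts from the monotone quantity of Charikar et al. (2026a), an acceptance bit plus a count of viable next letters. Lengths of bad sequences have been studied by Friedman (2001), Figueira et al. (2011), and Schmitz and Schnoebelen (2011). Ramsey's theorem and Higman's lemma have been combined for other lower bounds, for example in dynamic complexity by Zeume and Schwentick (2013).

## 2 Background and Motivating Examples

Higman's lemma says that every bad sequence over a finite alphabet is finite (Higman, 1952). The bad sequences in the definition of $H(q)$ form a finitely branching tree, so $H(q)$ is finite by König's lemma. Also, $H$ is nondecreasing.

The Ackermann function is defined by
$$\mathrm{Ack}(0,n)=n+1,\quad \mathrm{Ack}(d+1,0)=\mathrm{Ack}(d,1),\quad \mathrm{Ack}(d+1,n+1)=\mathrm{Ack}(d,\mathrm{Ack}(d+1,n)).$$
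We use two classical facts. It is strictly increasing in each argument, and every primitive recursive function of $n$ is less than $\mathrm{Ack}(d,n)$ for some fixed $d$.

The following construction is standard (see Figueira et al., 2011). Appendix A.1 proves it in the exact form we need.

**Lemma 5 (Long Descents).** *For $d,n\ge1$, there is a lexicographically strictly decreasing sequence in $\mathbb Z_{\ge0}^d$ whose coordinate sums are $n,n+1,\dots,\mathrm{Ack}(d,n-1)-1$.*

Words whose letter-count vectors decrease lexicographically form a bad sequence. Thus
$$H(d+1)\ge\mathrm{Ack}(d+1,1)-1\ge\mathrm{Ack}(d,d),$$
and so $h(k)\le1+\min\{d:\mathrm{Ack}(d,d)\ge k\}$.

The first example shows how bad sequences enter the problem.

**Example 6 (Strings of Length One).** Order $\Sigma$, and consider the languages $S\subseteq\Sigma$ with $|S|\ge2$. The $(k+1)$-color scheme records $|S|$ in the color of $\varepsilon$. Suppose instead that $u_2,\dots,u_k$ is a bad sequence with $|u_i|=i$, and color the elements of $S$, in order, by the letters of $u_{|S|}$. If the colorings of $S\subsetneq S'$ agreed on $S$, we would have $u_{|S|}\preceq u_{|S'|}$. So $h(k)$ colors give (D) for this collection.

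The second example shows why finite languages need care when there are errors. Let $w_1,w_2,\dots$ list $\Sigma^*$ in order of length.

**Example 7 (Spelling Out the Language).** Put $c_L(x)=\mathbf 1[w_{|x|+1}\in L]$. The error-free traces of an infinite language reveal that language completely. But in the collection $\{\Sigma^*\}\cup\{\Sigma^{\le n}:n\ge0\}$, every trace is all ones, so Gold's impossibility result still applies. Reserving one position to signal finiteness repairs this, but a single error erases the signal.

## 3 The Sharp Coloring Lemma

We first extend Example 6 to arbitrary languages without adding colors.

An *$(r,k)$-codebook* over $[q]$ is a family of words $W(m,s)\in[q]^m$, for $r\le m\le k$ and $0\le s\le rm$, such that $W(m,s)\preceq W(m',s')$ only when $(m,s)=(m',s')$.

**Lemma 8 (Codebooks Give Colorings).** *Suppose $1\le r\le q-1$ and there is an $(r,k)$-codebook over $[q]$. Then some scheme with $q$ colors satisfies (D). In this scheme, $c_L(xa)$ depends only on the letter $a$ and the residual language $\{y:xy\in L\}$.*

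**Proof.** For each $1\le m<r$, choose distinct words $W(m,0),\dots,W(m,rm)$ in $[q]^m$. This is possible because $q^m\ge(1+r)^m\ge1+rm$.

Order $\Sigma$, and let $\mathrm{Pref}(L)$ be the set of prefixes of strings in $L$. For $x\in\mathrm{Pref}(L)$, define
$$\begin{aligned}
\mathrm{Next}_L(x)&=\{a\in\Sigma:xa\in\mathrm{Pref}(L)\},\\
\tau_L(x)&=\mathbf 1[x\in L]+\min(|\mathrm{Next}_L(x)|,r)-1,\\
s_L(x)&=\sum_{a\in\mathrm{Next}_L(x)}\tau_L(xa).
\end{aligned}$$
A prefix either lies in $L$ or has a next letter, so $0\le\tau_L(x)\le r$.

Set $c_L(\varepsilon)=\tau_L(\varepsilon)+1$. If $\mathrm{Next}_L(x)=\{a_1<\dots<a_m\}$ with $m\ge1$, let $c_L(xa_i)$ be the $i$th letter of $W(m,s_L(x))$. Give color $1$ to strings outside $\mathrm{Pref}(L)$. The claim about residual languages is immediate from these definitions.

Now suppose that $L\subseteq L'$ and that their traces agree on $L$. Equivalently, $c_L$ and $c_{L'}$ agree on $\mathrm{Pref}(L)$. We must show that $L=L'$.

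Consider any $x\in\mathrm{Pref}(L)$ with $\tau_L(x)=\tau_{L'}(x)$. Let $m=|\mathrm{Next}_L(x)|$ and $s=s_L(x)$, and let $m',s'$ be the corresponding values for $L'$. Both variable terms of $\tau$ are monotone in the language, so both are equal for $L$ and $L'$:
$$\mathbf 1[x\in L]=\mathbf 1[x\in L'],\qquad \min(m,r)=\min(m',r).\tag{1}$$

We claim that $(m,s)=(m',s')$. If $m=0$, this follows from (1). Otherwise, agreement of the colors on the children of $x$ gives $W(m,s)\preceq W(m',s')$.

**Case 1: $1\le m<r$.** By (1), $m'=m$. The two words have the same length and hence are equal, so $s=s'$.

**Case 2: $m\ge r$.** Both words belong to the codebook, and the claim is its defining property.

It follows that $\mathrm{Next}_L(x)=\mathrm{Next}_{L'}(x)$. The equal sums $s$ and $s'$ therefore run over the same letters, and $\tau_L(xa)\le\tau_{L'}(xa)$ term by term. So $\tau_L(xa)=\tau_{L'}(xa)$ for every such letter $a$.

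The color of $\varepsilon$ gives $\tau_L(\varepsilon)=\tau_{L'}(\varepsilon)$. By induction on length, every $x\in\mathrm{Pref}(L)$ satisfies (1) and $\mathrm{Next}_L(x)=\mathrm{Next}_{L'}(x)$. Hence $\mathrm{Pref}(L)=\mathrm{Pref}(L')$, and (1) gives $L=L'$. ∎

A bad sequence supplies one word of each length, while a codebook needs many. We obtain them by padding with the letters of the first word.

**Lemma 9 (Bad Sequences Give Codebooks).** *If $k\le H(q)$, there is a $(21,k)$-codebook over $[q]$.*

**Proof.** Take a bad sequence $u_2,\dots,u_{H(q)}$ with $|u_i|=i$. Write $u_2=ab$, where possibly $a=b$. For $i\ge3$ we have $ab\not\preceq u_i$, so we can fix a factorization
$$u_i=vzw,\qquad v\text{ contains no }a,\quad z\in\{\varepsilon,a\},\quad w\text{ contains no }b.$$
To obtain it, split at the first $a$, or take $v=u_i$ if there is none.

A *padding* of $u_i$ is a word
$$\tilde v\ \underline a\ z\ \underline b\ \tilde w,$$
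where $\tilde v$ is $v$ with three $a$'s inserted and $\tilde w$ is $w$ with three $b$'s inserted. The underlining only marks positions. A padding has length $m=i+8$. The number of distinct paddings is
$$\binom{|v|+3}{3}\binom{|w|+3}{3}\ \ge\ \binom{|v|+|w|+3}{3}\ \ge\ \binom{m-6}{3}.$$
This is at least $21m+1$ for all $m\ge21$: at $m=21$ we have $455\ge442$, and each later increment of $\binom{m-6}3$ exceeds $21$. For $21\le m\le k$, choose distinct paddings $W(m,0),\dots,W(m,21m)$ of $u_{m-8}$.

Suppose a padding of $u_i=vzw$ embeds in a padding of $u_j=v'z'w'$. In both words, $\underline a$ is the fourth $a$ from the left and $\underline b$ is the fourth $b$ from the right. So the image of $\underline a$ is at or after $\underline a$, and the image of $\underline b$ is at or before $\underline b$. This has three consequences.

- The word $z$ maps into $z'$.
- The letters of $v$ land before $\underline b$. All added letters there are $a$'s, so the image of $v$ avoids them.
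- The letters of $w$ land after $\underline a$. All added letters there are $b$'s, so the image of $w$ avoids them.

Thus $u_i\preceq u_j$, which forces $i=j$. The two paddings then have the same length and are equal. ∎

Lemmas 8 and 9 prove Theorem 1(a). For smaller alphabets, Appendix A.2 constructs a better codebook directly.

**Proposition 10 (Four Colors).** *If $k\le\mathrm{Ack}(5,4)$, there is a $(3,k)$-codebook over $[4]$.*

### 3.1 The Matching Lower Bound

Ramsey's theorem forces any coloring to look like Example 6 on part of the alphabet. This requires a much larger alphabet, but the growth from $H(q-1)$ to $H(q)$ absorbs the loss.

**Proof of Theorem 1(b).** Put $p=q-1$. We show that $p$ colors cannot give (D) on the non-empty subsets of $\Sigma$, viewed as languages of strings of length one.

**Step 1: A lower bound on $H(q)$.** Call a sequence of pairs $(e_i,v_i)\in[p]\times[p]^i$, for $i=1,\dots,G$, *separated* if there are no $i<j$ with $e_i=e_j$ and $v_i\preceq v_j$. Given a separated sequence and a new letter $\#$, the words
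$$\#\#,\quad v_1\#e_1,\quad\dots,\quad v_G\#e_G$$
form a bad sequence over $q$ letters, with lengths $2,\dots,G+2$. So there is a largest possible $G$, which we now fix. Choosing distinct $e_i$ shows that $G\ge p$.

Every displayed word contains $\#$. The sequence therefore stays bad if we append any bad sequence over $[p]$. Lemma 5 with $d=p$ and $n=G+3$ gives
$$H(q)\ge\mathrm{Ack}(p,G+2)-1.\tag{2}$$

**Step 2: A homogeneous subalphabet.** By Ramsey's theorem with the bounds of Erdős and Rado (1952), there is a primitive recursive function $R$ with the following property. Whenever the $M$-subsets of a set of size at least $R(M)$ receive at most $M^{2M^2}$ labels, some $2M$-set has the same label on all its $M$-subsets.

Fix $d_0\ge1$ with $R(n)<\mathrm{Ack}(d_0,n)$ for all $n$, and put $q_0=d_0+1$. Let $M=G+1$. If $q\ge q_0$ and $k\ge H(q)$, then (2) gives $k\ge R(M)$.

Take any colorings $c_S$ with palette $[p]$. Define the *type* of $S=\{a_1<\dots<a_i\}$ to be
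$$\big(c_S(\varepsilon),\ c_S(a_1)\cdots c_S(a_i)\big)\in[p]\times[p]^i.$$
Label each $M$-subset of $\Sigma$ by the list of types of its non-empty initial segments. There are at most $p^{M(M+1)}\le M^{2M^2}$ labels.

Choose a homogeneous $2M$-set, and let $X$ consist of its first $M$ elements. Every non-empty $S\subseteq X$ is an initial segment of an $M$-subset of the homogeneous set. Its type therefore depends only on $i=|S|$, and we call it $(e_i,v_i)$.

**Step 3: An indistinguishable pair.** Since $M>G$, there are $i<j\le M$ with $e_i=e_j$ and $v_i\preceq v_j$. Take $S'\subseteq X$ of size $j$. Let $S\subsetneq S'$ consist of the elements at the positions of an embedding of $v_i$ in $v_j$. Then $c_S$ and $c_{S'}$ agree on $\{\varepsilon\}\cup S$, violating (D). ∎

The last sentence of Theorem 1 follows by applying both parts at $k=H(q)$, and by applying (a) with $q=h(k)$ and (b) with $q=h(k)-1$.

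### 3.2 Identification and Regular Languages

**Proof of Theorem 2.** Use the scheme of Lemma 8 with the codebook of Lemma 9 or Proposition 10. The first index of the target $K$ is always consistent. Each of the finitely many earlier languages either omits a string of $K$ or properly contains $K$. In the second case, (D) gives a string of $K$ on which the traces differ. In both cases that language is eventually rejected for good.

Conversely, suppose a scheme violates (D) at $L\subsetneq L'$. On the list $(L',L)$ with target $L$, the first-consistent learner outputs $L'$ forever. So this learner requires $\chi(k)$ colors, which is at least $h(k)-1$ for large $k$.

Finally, the state that a DFA for $L$ reaches on $x$ determines $\{y:xy\in L\}$. By Lemma 8, that state and the letter $a$ determine $c_L(xa)$. ∎

Charikar et al. (2026a) show that colors on the *states* of given automata can require a palette of size $k+1$. Moving the colors to the transitions thus lowers the worst case from linear to at most inverse-Ackermann order.

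## 4 Corrupted Traces

Throughout this section, $\theta=1-1/q$ and $d(\cdot,\cdot)$ denotes Hamming distance.

### 4.1 The Construction

We spell out the language as in Example 7, using an error-correcting code. The finiteness signal is repeated in every block.

Take the palette to be $\mathbb Z_q$. For $\mu\in\{0,1\}^j$, let the *block* $B(\mu)$ list $\langle a,\mu\rangle \bmod q$ over all nonzero $a\in\mathbb Z_q^j$, in a fixed order. This is the Hadamard code with its zero coordinate removed.

If $\mu\ne\mu'$, then $\mu-\mu'$ has an entry $\pm1$. So $\langle a,\mu-\mu'\rangle$ takes every value equally often as $a$ ranges over $\mathbb Z_q^j$, and
$$d(B(\mu),B(\mu'))=\theta q^j=\theta\,(|B(\mu)|+1).\tag{3}$$
The extra $\theta$ per block will pay for the $\ell$ additional errors.

Set $N_0=0$, and for $j\ge1$ define
$$t_j=N_{j-1}+q^{j+1}+j,\qquad N_j=N_{j-1}+t_j(q^j-1).$$
Let $f_j(L)$ be $1$ if $L$ has a string of length at least $N_{j+1}$, and $0$ otherwise. Define
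$$\mu_j(L)=\big(f_j(L),\ \mathbf 1[w_1\in L],\dots,\mathbf 1[w_{j-1}\in L]\big).$$

Form an infinite word $\sigma_L$ in stages. Stage $j$ consists of $t_j$ copies of $B(\mu_j(L))$, and ends at position $N_j$. Let $c_L(x)$ be entry $|x|+1$ of $\sigma_L$. The trace of $x$ is then the prefix of $\sigma_L$ of length $|x|+1$.

Each color is computed from finitely many membership queries to $L$ and $\mathrm{Pref}(L)$, as in the $(k+1)$-color scheme. In particular, the scheme is Borel.

**Lemma 11 (Distance Between Traces).** *Let $j\ge1$ and $N_j<n\le N_{j+1}$. Suppose $\mu_j(L)\ne\mu_j(L')$ and $\mu_{j+1}(L)\ne\mu_{j+1}(L')$. Then $\sigma_L$ and $\sigma_{L'}$ differ in at least $\theta(n+j)$ of their first $n$ positions.*

**Proof.** Consider the blocks of stages $j$ and $j+1$ that lie entirely within the first $n$ positions. There are at least $t_j$ of them, and their total length is at least $n-N_{j-1}-q^{j+1}$. By (3), they contribute at least $\theta(n-N_{j-1}-q^{j+1}+t_j)=\theta(n+j)$ disagreements. ∎

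**Proof of Theorem 3.** Let $J=4\ell+1$, and call $x$ *long* if $|x|\ge N_J$. Call an index $i$ *admissible* if:

1. every example seen lies in $L_i$;
2. for every example $x$ seen, the received trace is within distance $\theta(|x|+1)/2+\ell$ of $\mathrm{trace}_{L_i}(x)$;
3. either $L_i$ is finite and all of it has been seen, or $L_i$ is infinite and a long example has been seen.

The learner outputs the least admissible index, or $1$ if there is none.

Suppose an example $x\in K$ has $N_j<n=|x|+1\le N_{j+1}$ with $j\ge J$, and Lemma 11 applies to $K$ and $L_i$. Since $\theta\ge1/2$,
$$d(\mathrm{trace}_K(x),\mathrm{trace}_{L_i}(x))\ge\theta n+\theta J>2(\theta n/2+\ell).$$
By the triangle inequality, index $i$ violates condition 2 from then on. We say that $x$ *refutes* $i$.

Let $z$ be the first index of $K$.

**Case 1: $K$ is infinite.** Index $z$ is admissible once a long example appears. Fix $i<z$. If $L_i$ is finite, every sufficiently long example violates condition 1. If $L_i$ is infinite, choose $w_p\in K\triangle L_i$. Then $\mu_j(K)\ne\mu_j(L_i)$ for all $j>p$, so every example of length at least $N_{\max(J,p+1)}$ refutes $i$. There are finitely many $i<z$, so one sufficiently long example makes the learner output $z$ permanently.

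**Case 2: $K$ is finite.** Consider any time after all of $K$ has appeared. Index $z$ is admissible. Fix $i<z$. If $L_i$ is finite, conditions 1 and 3 would force $L_i=K$, so $i$ is not admissible.

Suppose $L_i$ is infinite. If $K$ has no long string, condition 3 fails. Otherwise, let $x$ be a longest string of $K$, and take $j\ge J$ with $N_j<|x|+1\le N_{j+1}$. Then
$$f_j(K)=f_{j+1}(K)=0,\qquad f_j(L_i)=f_{j+1}(L_i)=1.$$
So $x$ has refuted $i$. The learner therefore outputs $z$. ∎

### 4.2 Optimality of the Error Rate

We use the theorem of Galvin and Prikry (1973): if the infinite subsets of an infinite set $X\subseteq\mathbb N$ are partitioned into finitely many Borel classes, then some infinite $Y\subseteq X$ has all its infinite subsets in one class.

**Proof of Theorem 4.** Fix $\gamma$ with $\theta<\gamma<2\rho$, and fix a letter $a$. For an infinite set $A$ of positive integers, put $L_A=\{a^{n-1}:n\in A\}$. Let $T_A(n)=\mathrm{trace}_{L_A}(a^{n-1})$. This word has length $n$ and is a Borel function of $A$.

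**Step 1: Removing dependence on longer strings.** Let $X_0$ be the positive integers. Given $X_{t-1}$, put $m_t=\min X_{t-1}$. For an infinite $Y\subseteq X_{t-1}\setminus\{m_t\}$, consider the tuple
$$\big(T_{S\cup\{m_t\}\cup Y}(m_t)\big)_{S\subseteq\{m_1,\dots,m_{t-1}\}}.$$
It is a Borel function of $Y$ with finitely many values. By Galvin–Prikry, it is constant on the infinite subsets of some infinite $X_t\subseteq X_{t-1}\setminus\{m_t\}$. Denote its constant entries by $\varphi(S,m_t)$.

Let $M=\{m_1,m_2,\dots\}$. For every infinite $A\subseteq M$ and every $n\in A$,
$$T_A(n)=\varphi(A\cap[1,n),\,n).\tag{4}$$

**Step 2: Few sets are pairwise far.** There are countably many pairs of finite subsets of $M$. By a diagonal argument, we may shrink $M$ to an infinite subset such that
$$D(S,S')=\lim_{n\to\infty,\ n\in M}\frac{d(\varphi(S,n),\varphi(S',n))}{n}$$
exists for all finite $S,S'\subseteq M$. Equation (4) remains valid. Call $S$ and $S'$ *far* if $D(S,S')\ge\gamma$.

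We now apply the counting argument of Plotkin (1960). Among $p$ words over $q$ colors, at most $p^2-p^2/q=\theta p^2$ ordered pairs disagree in any given position. So $p$ pairwise far sets satisfy $p(p-1)\gamma\le\theta p^2$, which gives $p\le\gamma/(\gamma-\theta)$.

**Step 3: An extension property.** For finite subsets of $M$, say that $S'$ *extends* $S$ if $S$ is an initial segment of $S'$, with equality allowed. We claim that some finite $G\subseteq M$ satisfies:

> $(\star)$ Whenever $E$ and $F$ extend $G$, some extension of $F$ is not far from $E$.

Suppose not. Start with $F_0=\emptyset$. For each $j\ge1$, choose extensions $E_j,F_j$ of $F_{j-1}$ such that every extension of $F_j$ is far from $E_j$. For $i<j$, the set $E_j$ extends $F_i$, so it is far from $E_i$. This gives infinitely many pairwise far sets, contradicting Step 2.

**Step 4: The collection.** We grow finite sets $F$ and $E_1,E_2,\ldots\subseteq F$, all extending $G$. Initially $F=G$. In round $t=1,2,\dots$, do the following.

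- Set $E_t=F$. Then append to $F$ an element $b_t\in M$ larger than all its elements.
- For $i=1,\dots,t$ in turn, use $(\star)$ to replace $F$ by an extension that is not far from $E_i$. Choose $n\in M$ with $n>\max F$ and
$$d(\varphi(E_i,n),\varphi(F,n))\le\gamma n\le2\lfloor\rho n\rfloor.$$
Every sufficiently large $n\in M$ qualifies. Append $n$ to both $F$ and $E_i$.

Let $U$ be the union of the successive values of $F$, and let $A_i$ be the union of the successive values of $E_i$. These sets are infinite, $A_i\subseteq U\setminus\{b_i\}$, and $b_i\to\infty$. By the construction and (4):

(i) $A_i$ and $U$ have the same elements below $b_i$, and $T_{A_i}(n)=T_U(n)$ for each such element $n$;

(ii) $d(T_{A_i}(n),T_U(n))\le2\lfloor\rho n\rfloor$ for every $n\in A_i$.

By (ii), for each $n\in A_i$ there is a word within distance $\lfloor\rho n\rfloor$ of both traces. Call it a *shared trace*.

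**Step 5: The adversary.** Suppose a learner identifies $\{L_U,L_{A_1},L_{A_2},\dots\}$. We present $L_U$ in phases, always keeping the history legal for $L_U$.

A phase begins with the shortest string of $L_U$ not yet presented, together with its correct trace. Choose $i$ so that $b_i$ exceeds the length of every trace presented so far. By (i), the history is also legal for $L_{A_i}$. Now enumerate the remaining strings of $L_{A_i}$ with shared traces. If continued forever, this would be a legal presentation of $L_{A_i}$, so the learner eventually names $L_{A_i}$. End the phase at that moment.

Together, the phases form a complete $(\rho,0)$-corrupted presentation of $L_U$. The learner errs in every phase, a contradiction. ∎

## 5 Conclusion and Discussion

The distinguishable coloring condition needs an unbounded palette, of size $h(k)-1$ or $h(k)$ for large $k$. Identification alone needs only two colors even at error rate $1/4$, and Theorems 3 and 4 give the whole tradeoff between colors and error rate for Borel schemes.

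Our results are information-theoretic, and we make no claim about the running time of the learners. Theorem 4 does not cover non-Borel schemes or colorings chosen with knowledge of the collection. One small case also remains open. We know that $\chi(k)\in\{3,4\}$ for $2\le k\le\mathrm{Ack}(5,4)$, but not the first $k$ at which three colors fail.

## References

- M. Charikar, J. Kleinberg and C. Pabbaraju (2026a). Language identification with succinct machine-independent traces. COLT; arXiv:2607.12443.
- M. Charikar, J. Kleinberg and C. Pabbaraju (2026b). Globally consistent coloring schemes for language identification. arXiv:2607.11606.
- P. Erdős and R. Rado (1952). Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.*
- D. Figueira, S. Figueira, S. Schmitz and Ph. Schnoebelen (2011). Ackermannian and primitive-recursive bounds with Dickson's lemma. LICS; arXiv:1007.2989.
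- H. Friedman (2001). Long finite sequences. *J. Combin. Theory Ser. A.*
- F. Galvin and K. Prikry (1973). Borel sets and Ramsey's theorem. *J. Symbolic Logic.*
- E. M. Gold (1967). Language identification in the limit. *Information and Control.*
- G. Higman (1952). Ordering by divisibility in abstract algebras. *Proc. London Math. Soc.*
- A. Mehrotra, A. Saberi, G. Velegkas and C. Yi (2026). Non-uniform language identification in the limit. arXiv:2612.23785.
- B. Peng, A. Saberi and G. Velegkas (2026). Language identification in the limit with computational trace. ICLR.
- M. Plotkin (1960). Binary codes with specified minimum distance. *IRE Trans. Inform. Theory.*
- S. Schmitz and Ph. Schnoebelen (2011). Multiply-recursive upper bounds with Higman's lemma. ICALP; arXiv:1103.4399.
- T. Zeume and T. Schwentick (2013). On the quantifier-free dynamic complexity of reachability. arXiv:1306.3056.

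## Appendix A Omitted Proofs

### A.1 Long Descents

**Proof of Lemma 5.** Define $g_1(n)=n+2$ and $g_{d+1}(n)=g_d^{(n+1)}(0)$, where the superscript denotes iteration. We show by induction on $d$ that, for every $n\ge0$, there is a decreasing sequence with sums $n,\dots,g_d(n)-2$. For $d=1$, take the single vector $(n)$.

In dimension $d+1$, let the first coordinate take the values $n,n-1,\dots,0$ in phases $j=0,\dots,n$. In phase $j$, the remaining coordinates run through the $d$-dimensional sequence with sums from $g_d^{(j)}(0)$ to $g_d^{(j+1)}(0)-2$. Between phases, the first coordinate drops by one and the remaining sum rises by two. So the sequence decreases lexicographically, and the total rises by one at every step, from $n$ to $g_{d+1}(n)-2$.

Finally, $g_d(0)=2$ for all $d$. Hence $g_{d+1}(1)=g_d(2)$ and $g_{d+1}(n+1)=g_d(g_{d+1}(n))$. Induction on $d$ and then on $n$ gives $g_d(n)=\mathrm{Ack}(d,n-1)+1$ for $n\ge1$. ∎

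### A.2 Four Colors

**Proof of Proposition 10.** We need $3m+1$ words of each length $3\le m\le k$, with none a subsequence of another. For $m\le10$, choose them by their letter counts $(n_1,n_2,n_3,n_4)$.

| Length $m$ | Letter counts | Words available |
|---|---|---|
| $3$ | any with $n_1\ge2$ | $10$ |
| $4$ | $(1,3,0,0)$ or $(1,2,1,0)$ | $16$ |
| $5$ | $(1,2,0,2)$ | $30$ |
| $6,\dots,10$ | $(1,1,10-m,2m-12)$ | at least $m(m-1)$ |

Each row provides enough words. The counts decrease lexicographically as the length grows, so none of these words embeds in a longer one.

For $m\ge11$, apply Lemma 5 with $d=n=5$, and let $y$ be the vector in that sequence with sum $m-6$. It exists because $m\le\mathrm{Ack}(5,4)$. Form the word
$$3^{y_1}\,4\,3^{y_2}\,4\,3^{y_3}\,4\,3^{y_4}\,4\,3^{y_5},$$
and insert two copies of the letter $2$ in all possible ways. This gives $\binom m2\ge3m+1$ words of length $m$.

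These words contain no $1$, while every word in the table contains one. So no word from the table embeds in them. An embedding between two of them must match their four $4$'s, and hence forces $y\le y'$ coordinatewise. This is impossible when the second word is longer, because $y'$ is then lexicographically smaller than $y$. ∎
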